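# A Short Proof of the VC Dimension and Sampling Bounds for Sparse Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Karpinski and Werther that the real $t$-sparse polynomials have VC dimension between $3t$ and $4t-1$, and of the resulting sample bound for learning them. The lower bound comes from one explicit point set. The upper bound comes from applying Descartes' Rule to two polynomials and their difference.

## 1 Introduction

This paper concerns learning the region above the graph of a real polynomial with at most $t$ terms, in the pac model of Valiant ([Val 84]). Karpinski and Werther ([KW 91], [KW 93]) showed that these regions have VC dimension at least $3t$ and at most $4t-1$. Their main theorem, uniform learnability with a sample size independent of the degree, is a consequence.

We prove both bounds and the learning theorem with the original constants. Two observations shorten the proof.

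The first is that the monomial $q^{-ab}x^{a+b}$, evaluated at $x=q^k$, equals $q^{k^2}$ times $q^{(k-a)(b-k)}$. For negative $q$, this identity lets us write down $3t$ points together with the polynomials that shatter them. No induction is needed.

The second concerns the regions enclosed between the graphs of two polynomials $f$ and $g$. Where the graphs cross, $fg\ge0$. In a region that meets the $x$-axis, $fg$ takes a negative value. Thus many such regions force many roots of $fg$, and $4t$ shattered points would force too many.

## 2 Previous Work

### 2.1 The PAC Model and the VC Dimension

A class $\mathcal C$ of subsets of $X$, called concepts, *shatters* a finite set $S\subseteq X$ if every subset of $S$ equals $c\cap S$ for some $c\in\mathcal C$. The *VC dimension* of $\mathcal C$ is the supremum of the sizes of the shattered sets ([VC 71]).

A learner receives $m$ points, drawn independently from an unknown distribution $P$ and labeled by membership in an unknown target $c\in\mathcal C$. It returns a hypothesis $h\in\mathcal C$, whose *error* is $P(h\oplus c)$. The learner is *consistent* if $h$ always agrees with the given labels. It *$(\epsilon,\delta)$-learns* $\mathcal C$ if, for all $P$ and $c$, the error is at most $\epsilon$ with probability at least $1-\delta$. The class is *uniformly learnable* if this can be achieved with $m$ depending only on $\epsilon$ and $\delta$.

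Like [KW 91], we pass from VC dimension to sample size by the following general result. Logarithms are to base 2.

**Theorem 1** [BEHW 89] Let $\mathcal C$ be a well-behaved class of finite VC dimension $d\ge2$, and let $0<\epsilon,\delta<1$. Every consistent learner $(\epsilon,\delta)$-learns $\mathcal C$ once
$$m\ \ge\ \max\left(\frac4\epsilon\log\frac2\delta,\ \frac{8d}\epsilon\log\frac{13}\epsilon\right).$$

Here *well-behaved* means that two events are always measurable. The first is that some concept of error greater than $\epsilon$ agrees with the target on $m$ random points. The second is that some such concept also errs on at least $\epsilon m/2$ of $m$ further points. We take probability measures to be completed.

This condition holds if the concepts are indexed by a Borel subset of a Euclidean space and membership is jointly Borel in the point and the index. Indeed, both events are then projections of Borel sets, hence universally measurable (cf. [Po 84], Appendix C).

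### 2.2 Sparse Polynomials

The only fact about sparse polynomials that we use is classical (cf. [PS 76], Part V).

**Theorem 2** [Descartes' Rule] The number of positive roots of a non-zero real polynomial, counted with multiplicity, is at most the number of sign changes in its sequence of non-zero coefficients. In particular, it is smaller than the number of terms.

Karpinski and Werther prove their lower bound from a three-point example, a perturbation argument, and a gluing lemma that moves two shattered sets to different scales. We also use separated scales, letting one monomial dominate at a time as in the usual Newton polygon constructions. A single formula replaces their three steps.

For the upper bound, they take four polynomials with alternating labelings and show that two are even and two are odd. They then assume that the abscissae are symmetric about the origin, a reduction stated in [KW 91] without proof. Finally they locate roots of the four polynomials by a case analysis on the signs of consecutive ordinates.

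We keep three of their ideas: alternating labelings (Lemma 4 below is theirs), the parity forced by equality in Descartes' Rule, and a final count of the roots of the shattering polynomials. The new steps are the normalization $(x,y)\mapsto(x,xy)$ and the use of the sign of $fg$. With them, two polynomials suffice, and the odd case, the symmetry assumption and the case analysis are not needed.

Later work includes quadratic bounds for general Pfaffian networks ([KM 97]), linear bounds for univariate radial basis function networks via Descartes' Rule ([Sch 02]), and lower bounds for multivariate sparse polynomials via Gaussian networks ([Sch 04]). We know of no earlier proof of the bounds $3t$ and $4t-1$ other than the original one.

## 3 Learnability of Sparse Polynomials

### 3.1 Notation

For $t\ge1$, let $\mathcal P_t$ be the set of polynomials in $\mathbf R[x]$ with at most $t$ non-zero coefficients. We identify $f\in\mathcal P_t$ with the concept $\{(x,y)\in\mathbf R^2 \mid y>f(x)\}$.

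Call a finite set $S\subset\mathbf R^2$ *strictly shattered* if every assignment of signs $\pm1$ to its points $(x,y)$ is the sign pattern of $f(x)-y$ for some $f\in\mathcal P_t$. Such a set is shattered. Conversely, a shattered set becomes strictly shattered when it is moved down by a sufficiently small amount, since only finitely many polynomials are involved. So $\mathrm{VCdim}(\mathcal P_t)$ may be computed from strictly shattered sets.

### 3.2 Bounds on the VC Dimension of $\mathcal P_t$

#### 3.2.1 Lower Bound

**Lemma 3** Let $q=-4t$ and $K=\{k\in\mathbf Z \mid 0<k<4t,\ 4\nmid k\}$. The $3t$ points $(q^k,q^{k^2})$, $k\in K$, are strictly shattered.

PROOF: Given $T\subseteq K$, it suffices to find $f\in\mathcal P_t$ such that $f(q^k)/q^{k^2}$ is greater than $1$ for $k\in T$ and less than $1$ for $k\in K\setminus T$.

Split $K$ into the $t$ blocks $B_j=\{4j+1,4j+2,4j+3\}$, $0\le j<t$. For each $j$ with $T_j=T\cap B_j$ non-empty, put
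$$m_j(x)=2q^{-ab}x^{a+b},\qquad\text{where}\quad
(a,b)=\begin{cases}(\min T_j,\ \max T_j)&\text{if } T_j\ne B_j,\\ (4j,\ 4j+3)&\text{if } T_j=B_j.\end{cases}$$
Let $f$ be the sum of these monomials. The contribution of $m_j$ to $f(q^k)/q^{k^2}$ is
$$2q^{(k-a)(b-k)}.$$
For $k\in K$ there are three possibilities.

- If $k\in T_j$, the exponent is $0$ or $2$, and the contribution is at least $2$.
- If $k\notin[a,b]$, the exponent is negative, and the contribution has absolute value at most $1/(2t)$. This covers all $k\in K\setminus B_j$.
- Otherwise $T_j=\{k-1,k+1\}$, the exponent is $1$, and the contribution is negative.

Hence $f(q^k)/q^{k^2}$ is at least $3/2$ for $k\in T$ and at most $1/2$ for $k\in K\setminus T$. □

#### 3.2.2 Upper Bound

**Lemma 4** A strictly shattered set has at most $2t$ points with $x\ge0$, and at most $2t$ points with $x\le0$.

PROOF: Order the $n$ points with $x\ge0$ by abscissa. Let $f,g\in\mathcal P_t$ realize the two alternating sign patterns on them. Then $f-g$ alternates in sign at these abscissae, so they are distinct and $f-g$ has at least $n-1$ positive roots. Since it has at most $2t$ terms, Theorem 2 gives $n\le2t$. For the other half-plane, replace $x$ by $-x$. □

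**Lemma 5** No set of $4t$ points is strictly shattered.

PROOF: Suppose that such a set exists. By Lemma 4, it has $2t$ points in each of the open half-planes $x>0$ and $x<0$. Write them as $(x_i,y_i)$ and $(-z_i,w_i)$, where
$$0<x_1<\dots<x_{2t},\qquad 0<z_1<\dots<z_{2t}.$$
The image of this set under $(x,y)\mapsto(x,xy)$ is again strictly shattered, by the polynomials $xf(x)$ with $f\in\mathcal P_t$. This map reverses the sign of every product $y_iw_i$. We may therefore assume that
$$y_iw_i\le0\quad\text{for at least } t \text{ of the indices } i=1,\dots,2t-1. \tag{1}$$

Choose $f\in\mathcal P_t$ so that $f(x_i)-y_i$ and $f(-z_i)-w_i$ have sign $(-1)^i$ for all $i$. Choose $g\in\mathcal P_t$ with the opposite signs, and let $F=f-g$. Then $F(x_i)$ and $F(-z_i)$ have sign $(-1)^i$.

*The polynomials $f$ and $g$ are even.* There is a root $r_i$ of $F$ in each of the $2t-1$ intervals $(x_i,x_{i+1})$. By Theorem 2, $F$ has no other positive roots, it has exactly $2t$ terms, and its coefficients alternate in sign. The lowest coefficient is negative, since $F<0$ on $(0,x_1]$.

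The same reasoning applies to $F(-x)$, with $z_i$ in place of $x_i$. So corresponding coefficients of $F(x)$ and $F(-x)$ have the same sign, which means that all exponents of $F$ are even. As $F$ has $2t$ terms, every exponent of $f$ or $g$ occurs in $F$. Hence $f$ and $g$ are even.

In particular, $r_i$ also lies in $(z_i,z_{i+1})$. With $r_0=0$, both $x_i$ and $z_i$ therefore lie in $I_i=(r_{i-1},r_i)$, for $1\le i\le 2t-1$.

*The product $fg$ has too many roots.* Let $i$ be an index as in (1), and put $L=\min(f,g)$ and $U=\max(f,g)$. Since $f$ and $g$ are even,
$$L(x_i)<y_i<U(x_i),\qquad L(z_i)<w_i<U(z_i).$$
As $y_iw_i\le0$, the open sets $\{x\in I_i\mid L(x)<0\}$ and $\{x\in I_i\mid U(x)>0\}$ are both non-empty. They cover $I_i$, because $L<U$ there. An interval is connected, so they share a point $u_i$. Thus
$$(fg)(u_i)<0,\qquad\text{whereas}\qquad (fg)(r_i)=f(r_i)^2\ge0 .$$

Take $t$ such points $u_i$. Between two consecutive ones, $fg$ goes from negative to non-negative and back, so it has at least two roots there, counted with multiplicity. It has another root after the last one. This gives at least $2t-1$ positive roots of $fg\not\equiv0$. But by Theorem 2, each of $f$ and $g$ has at most $t-1$ positive roots, a contradiction. □

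We can now state the theorem of Karpinski and Werther (Lemmas 8 and 12 and Theorem 13 of [KW 91]).

**Theorem 6** For every $t\ge1$,
$$3t\ \le\ \mathrm{VCdim}(\mathcal P_t)\ \le\ 4t-1 .$$
The class $\mathcal P_t$ is uniformly learnable under arbitrary distributions. For $0<\epsilon,\delta<1$, every consistent learner $(\epsilon,\delta)$-learns it from samples of size at least
$$\frac4\epsilon\,\max\left(\log\frac2\delta,\ (8t-2)\log\frac{13}\epsilon\right).$$

PROOF: Lemmas 3 and 5 give the bounds on the dimension. The relation $y>\sum_{j=1}^tc_jx^{e_j}$ is Borel in $(x,y,c,e)\in\mathbf R^2\times\mathbf R^t\times\mathbf Z_{\ge0}^t$, so the class is well-behaved. Theorem 1 with $d\le4t-1$ gives the sample size. □

### 3.3 Related Results

The same construction gives two further statements of [KW 91].

**Remark 7** On the half-plane $x>0$, the VC dimension is exactly $2t$. Lemma 4 gives the upper bound. For the lower bound, repeat the proof of Lemma 3 with $q=4t$ and $K=\{1,\dots,2t\}$, using blocks of two consecutive integers and always taking $(a,b)=(\min T_j,\max T_j)$. □

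**Remark 8** The bounds $3t$ and $4t-1$ also hold for rational or integer coefficients. The upper bound passes to subclasses. For the lower bound, multiply all ordinates and polynomials in Lemma 3 by $q^{16t^2}$, which clears the denominators. □

## 4 Open Problems and Further Research

**Exact VC Dimension**

The two bounds agree for $t=1$. For $t\ge2$, the exact value asked for in [KW 91] is, to our knowledge, still unknown, and we do not determine it. The proof of Lemma 5 needs equality in Descartes' Rule on both half-lines, so a smaller upper bound would require a substitute for the evenness of $f$ and $g$. The first case is whether $\mathcal P_2$ shatters seven points.
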